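# Sharp Upper Bounds for Random Measurement Error up to the Ledermann Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery can be corrected for random measurement error once an upper bound for its variance is known. Blom, Klimovskaia, Magliacane and Mooij obtained such a bound for four measurements whose covariance matrix has rank one after an adjustment of the diagonal. We treat $p$ measurements and any rank $r$, allowing arbitrarily many hidden variables, cycles and non-Gaussian noise. We give a necessary and sufficient condition on the kernel of the adjusted matrix for the adjustment to be a guaranteed upper bound. For $p\ge10$ we prove that this guarantee holds for almost every adjusted matrix if and only if $r<\binom{p-r}{2}$, and that the resulting bound is sharp. With generic edge coefficients the same threshold holds for all sizes, except possibly $(p,r)=(9,5)$.

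## 1 INTRODUCTION

Many causal discovery algorithms read causal relations off conditional independences, and noisy measurements destroy these independences (Scheines and Ramsey, 2016). The damage can be limited if we know how large the noise can be. In this article we determine when a low-rank structure in the covariances of the measurements supplies that information.

Consider a panel of blood markers, each read by an imprecise assay, and suppose that a factor model fits their covariance matrix exactly. It is tempting to take the unique variance of a marker as a ceiling for the variance of its assay error. But the fitted factors need not be the true causes: the markers may affect one another and share hundreds of hidden causes. We will see that a perfectly fitting, identifiable factor model can understate the measurement error.

The closest earlier result is due to Blom et al. (2018, Theorem 1 and Corollary 1). For four correlated measurements, they lower the variance of one of them until the three partial correlations given that measurement vanish. Using a tetrad lemma of Silva et al. (2006), they show that if this is possible, the amount subtracted bounds the error variance. Without such structure one has the classical bound by the residual variance given the other measurements (Guttman, 1956; Klepper and Leamer, 1984). Zhang et al. (2017) allow higher rank, up to the bound of Ledermann (1937). However, they assume causal sufficiency and enough leaf nodes, so that the true model is known beforehand to be a small factor model and the uniqueness theorem of Bekker and ten Berge (1997) applies. Later methods use non-Gaussianity or an identifiable mixing matrix (Dai et al., 2022; Yang et al., 2024), or combine rank constraints (Sullivant et al., 2010) with restrictions on the graph (Dong et al., 2024). We know of no earlier extension of the tetrad bound to higher rank for unrestricted graphs.

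In this work we give that extension and find its limit. Theorem 1 characterizes the kernels of adjusted covariance matrices that guarantee an upper bound. Theorem 2, our main result, shows that apart from four small sizes the bound holds generically exactly when the vanishing partial correlations outnumber the adjusted variances. With 34 measurements, this admits every rank up to 26. Theorem 3 settles three of the four small sizes for generic edge coefficients, and Corollary 3 determines the exact set of compatible error variances. All results concern population covariances.

## 2 PRELIMINARIES

We consider a linear structural causal model with uncorrelated noise variables $E_1,\dots,E_n$ of variances $\omega_v>0$. It may contain hidden variables, nodes without noise, and cycles, provided that its equations have a unique solution. The variables of interest and their measurements are then

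$$\mathbf X=\sum_{v=1}^n w_vE_v,\qquad \tilde{\mathbf X}=\mathbf X+\mathbf M,$$

where $w_v\in\mathbb R^p$ lists the total effects of $E_v$. Any vectors $w_v$ can occur, since we may take one hidden root for each. The measurement errors $M_i$ have variances $m_i\ge0$ and are uncorrelated with each other and with the $E_v$. Hence

$$\tilde\Sigma=\Sigma+\operatorname{diag}(m),\qquad \Sigma=\sum_v\omega_vw_vw_v^T .$$

Inequalities between vectors are componentwise, and $e_i$ denotes a standard basis vector.

**Adjustments.** An *adjustment* is a vector $u\in\mathbb R^p$, and its *adjusted covariance matrix* is
$$R=\tilde\Sigma-\operatorname{diag}(u).$$
We do not require $R$ to be positive semidefinite. We write $r=\operatorname{rank}R$ and $k=p-r$. Let the columns of $K\in\mathbb R^{p\times k}$ be a basis of $\ker R$, and put
$$b_i=K^Te_i,\qquad z_v=K^Tw_v .$$
The $b_i$ can be computed from $\tilde\Sigma$ and $u$, whereas the $z_v$ are unknown. None of our conditions depends on the choice of basis.

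Adjustments can also be described by partial correlations. Split the indices into $S$ and $T$, with $|S|=r$ and $R_{SS}$ invertible. Then $R$ has rank $r$ exactly when
$$R_{TT}-R_{TS}R_{SS}^{-1}R_{ST}=0 .$$
The diagonal equations define $u_T$. The others say that $\binom k2$ partial covariances given $S$ vanish after the $r$ variances in $S$ have been adjusted. Blom et al. (2018) treat $r=1$, $k=3$. The blocks $(R_{SS},R_{ST})$ are local coordinates on the symmetric matrices of rank $r$, and "almost every $R$" refers to Lebesgue measure in these coordinates.

**Faithfulness.** A rank drop is informative only if it is not an accident of the parameter values. We call $u$ *stable* if it extends to a smooth function of $\omega$ near the true value, with $m$ and the $w_v$ held fixed, along which the rank of $R$ stays constant.

**Assumption 1.** *Every adjustment of every subset of the measurements is stable.*

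The lemma of Silva et al. (2006) presumes that vanishing tetrads are entailed by the graph. In that case the rank-one adjustment $u_i=\tilde\Sigma_{ii}-\tilde\Sigma_{ia}\tilde\Sigma_{ib}/\tilde\Sigma_{ab}$ is stable. In general, a standard application of Sard's theorem shows that Assumption 1 holds for almost all noise variances, whatever the edge coefficients are.

**Lemma 1.** *Let $\Sigma(\theta)$ be a rational function on an open semialgebraic set of parameters. For almost every $\theta$ and for all $m$, every adjustment of every subset of the measurements is stable under changes of $\theta$.*

*Proof.* Only $u-m$ matters, so take $m=0$. For each subset and each rank, the pairs $(\theta,u)$ that give this rank form a semialgebraic set, which is a finite union of smooth manifolds (Bochnak et al., 1998, Proposition 2.9.10). Project each manifold to $\theta$. By Sard's theorem, the critical values of these finitely many maps form a null set. Over any other $\theta$, each pair $(\theta,u)$ is a regular point of its projection, so a smooth local section passes through it. ∎

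## 3 FACTOR MODELS UNDER MEASUREMENT ERROR

Before proving upper bounds, we show that the obvious extension of the tetrad bound is false.

### 3.1 MOTIVATIONAL EXAMPLE

Let $p=2r+1$ and $n>r$, choose $x_1<\dots<x_p<y_1<\dots<y_n$, and consider
$$X_i=\sum_{v=1}^n\frac{E_v}{y_v-x_i}.$$
Put $F(y)=\prod_i(y-x_i)$, and let the measure $\mu$ have mass $\omega_v/F(y_v)$ at $y_v$. Then
$$\Sigma_{il}=\int\frac{F(y)}{(y-x_i)(y-x_l)}\,d\mu(y).$$
Gauss quadrature provides a unique positive measure $\nu$ on $r$ points $\eta_1,\dots,\eta_r\in(y_1,y_n)$ with the same moments as $\mu$ up to order $2r-1$ (Szegő, 1975, §3.4). It depends smoothly on $\omega$.

Define $R$ by the same integrals with $\nu$ in place of $\mu$. This matrix is positive semidefinite of rank $r$. For $i\ne l$ the integrand is a polynomial of degree $2r-1$, so $R$ and $\tilde\Sigma$ agree off the diagonal. Thus $R$ comes from a stable adjustment $u$.

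Let $g(y)=\prod_a(y-\eta_a)$. The integrand for $i=l$ differs from $F'(x_i)g(y)^2/\big(g(x_i)^2(y-x_i)\big)$ by a polynomial of degree at most $2r-1$, and $g$ vanishes on the support of $\nu$. Therefore
$$u_i-m_i=\Sigma_{ii}-R_{ii}=\frac{F'(x_i)}{g(x_i)^2}\int\frac{g(y)^2}{y-x_i}\,d\mu(y).$$
The integral is positive, and $F'(x_i)<0$ for even $i$. So $u_i<m_i$ for every even $i$, whatever the noise variances are.

**Remark 1.** For large $m$ we have $u>0$, and $\tilde\Sigma$ fits an ordinary $r$-factor model. Its loadings form a rescaled Cauchy matrix, so any $r$ rows are independent and the identifiability condition of Anderson and Rubin (1956) holds. Uniqueness of a factor decomposition therefore does not imply an error bound.

## 4 ERROR BOUND DETECTION

Stability turns a constraint on the covariance matrix into a constraint on each noise variable separately.

**Lemma 2.** *Every adjustment satisfies*
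$$\sum_i(u_i-m_i)\,b_ib_i^T=\sum_v\omega_vz_vz_v^T. \tag{1}$$
*If it is stable and $c_{vi}=\partial u_i/\partial\omega_v$, then*
$$z_vz_v^T=\sum_ic_{vi}\,b_ib_i^T\qquad\text{for every }v. \tag{2}$$

*Proof.* Equation (1) says that $K^TRK=0$. Along a smooth family of constant rank, $K$ can be chosen smoothly. Differentiating $RK=0$ and multiplying by $K^T$ gives $K^T\dot RK=0$. The derivative with respect to $\omega_v$ is $\dot R=w_vw_v^T-\operatorname{diag}(c_v)$, which gives (2). ∎

**Theorem 1.** *Let $\mathcal K\subseteq\mathbb R^p$ be a subspace with basis matrix $K$, let $b_i=K^Te_i$, and fix $j$. The following are equivalent.*

1. *Whenever $zz^T=\sum_ic_ib_ib_i^T$ with $z\in\mathbb R^k$ and $c\in\mathbb R^p$, we have $c_j\ge0$.*
2. *In every model, every stable adjustment with $\ker R=\mathcal K$ satisfies $m_j\le u_j$.*

*Proof.* Assume the first statement. By Lemma 2, the vector $c=u-m-\sum_v\omega_vc_v$ satisfies $\sum_ic_ib_ib_i^T=0$. Applying the hypothesis to $\pm c$ with $z=0$ gives $c_j=0$. Applying it to (2) gives $c_{vj}\ge0$. Hence $u_j-m_j=\sum_v\omega_vc_{vj}\ge0$. The converse is proved by an explicit construction in Supplement A. ∎

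We can often recover structure as well. We say that a model has the *upper bound pattern* for $u$ if each $z_v$ equals $a_vb_{i(v)}$ for some scalar $a_v$ and index $i(v)$. Then $w_v-a_ve_{i(v)}$ lies in the column space of $R$. If $\Lambda$ is a basis matrix of that space, we obtain
$$\tilde{\mathbf X}=\Lambda\mathbf L+\mathbf N+\mathbf M,\qquad N_i=\sum_{v:\,i(v)=i}a_vE_v .$$
So every noise variable acts through $r$ common variables $\mathbf L$ and on at most one measurement besides. The entries of $\mathbf L$ are linear combinations of noise variables. They may be correlated with $\mathbf N$ and need not be nodes of the graph. When the matrices $b_ib_i^T$ are linearly independent, (1) gives
$$u_i=m_i+\operatorname{var}(N_i)\ \ge\ m_i\qquad\text{for all }i. \tag{3}$$

**Corollary 1.** *Let $u$ be stable. The upper bound pattern and (3) hold under either of the following conditions:*

*(a) $p\ge2r+2$, and any $r$ rows of $R$ are linearly independent;*

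*(b) the matrices $(b_i\wedge b_l)(b_i\wedge b_l)^T$, $i<l$, are linearly independent.*

*Proof.* We show that $A=\sum_ic_ib_ib_i^T$ has rank at least two whenever $c$ has $s\ge2$ non-zero entries. This makes the $b_ib_i^T$ independent, and with (2) it gives the pattern.

Under (a), no non-zero vector in $\ker R$ has $k$ zero entries, so any $k$ of the $b_i$ are independent. Sylvester's inequality gives $\operatorname{rank}A\ge2\min(s,k)-s$. This is at least two because $2\le s\le p\le2k-2$.

Under (b), the matrix of $2\times2$ minors of $A$ equals $\sum_{i<l}c_ic_l(b_i\wedge b_l)(b_i\wedge b_l)^T$ by the Cauchy–Binet formula, so it is non-zero. ∎

The rank property in this proof and the test (b) are borrowed from the uniqueness theory of tensor decompositions (Jiang and Sidiropoulos, 2004; Domanov and De Lathauwer, 2015).

The bound of Blom et al. (2018) is case (a) with $p=4$ and $r=1$. For a new instance, let $\tilde\Sigma_{il}=1+il$ for distinct $i,l\le6$. No tetrad vanishes, but under Assumption 1 we get $m_i\le\tilde\Sigma_{ii}-1-i^2$. Section 3.1 shows that $2r+2$ cannot be replaced by $2r+1$ in (a), for any $r$.

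Theorem 1 also applies to a single variable in a large sparse system.

**Corollary 2.** *Let Assumption 1 hold, and let $\tilde\Sigma-\operatorname{diag}(u')$ be positive definite with inverse $P$. Call distinct $i,l$ neighbors if $P_{il}\ne0$. Suppose that $j$ has three pairwise non-adjacent neighbors, no two of which have a common neighbor other than $j$. Then $m_j\le u'_j$.*

*Proof.* Label the three neighbors $1,2,3$ and put $u=u'+\sum_{a\le3}e_a/P_{aa}$. The first three columns of $P$ lie in $\ker R$. They span it, since $R$ differs from an invertible matrix by rank three. In this basis $b_j$ has three non-zero entries and every other $b_i$ has at most one. If $zz^T=\sum_ic_ib_ib_i^T$, the product of the three entries above the diagonal is a square, and it equals $c_j^3(P_{j1}P_{j2}P_{j3})^2$. So $c_j\ge0$ and Theorem 1 applies. ∎

## 5 THE LEDERMANN THRESHOLD

Theorem 1 uses only the kernel of $R$. By using all of $R$ we can reach the point where the number $\binom k2$ of equations just exceeds the number $r$ of unknowns:
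$$r<\binom{p-r}2\iff p<\binom{k+1}2\iff r<\frac{2p+1-\sqrt{8p+1}}2 .$$
This is the strict Ledermann bound. Once $p\le2r+1$, all cross-covariance matrices between disjoint sets of measurements generically have full rank, so they yield no rank constraints. The remaining constraints are polynomials such as the pentad (Drton et al., 2007). The following lemma lets us use them without computing them.

**Lemma 3.** *Let $k\ge5$ and $k<p<\binom{k+1}2$. Almost every symmetric $p\times p$ matrix $R$ of rank $p-k$ has the following property. Suppose that $w\in\mathbb R^p$, that $\delta(t)$ is smooth with $\delta(0)=0$, and that*
$$R(t)=R+t\,ww^T-\operatorname{diag}\delta(t)$$
*has rank $p-k$ for all small $t$. Then all but at most $k$ coordinates of $\delta$ vanish identically near $0$.*

*Proof.* A counterexample gives a rational curve in a smooth projective variety, on which the tangent bundle has negative degree. Such curves cannot pass through a very general point. The complete proof is in Supplement B. ∎

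**Theorem 2.** *Let $1\le r<p$.*

*(a) Suppose that $r<\binom{p-r}2$ and $(p,r)\notin\{(5,2),(7,3),(8,4),(9,5)\}$. There is a null set of symmetric matrices of rank $r$, depending only on $p$ and $r$, with the following property. In every model, every stable adjustment whose matrix $R$ has rank $r$ and lies outside this set has the upper bound pattern and satisfies (3). In particular, $m\le u$.*

*(b) Suppose that $r\ge\binom{p-r}2$. For almost every positive semidefinite $R$ of rank $r$, every $u>0$ and every $j$, there is an acyclic Gaussian model with $\tilde\Sigma=R+\operatorname{diag}(u)$ and $m_j>u_j$, in which $u$ is stable under changes of all parameters.*

*Proof.* (a) If $k\le4$, the hypotheses leave $(p,r)=(4,1),(5,1),(6,2)$, and Corollary 1(a) applies to almost every $R$.

Let $k\ge5$. For almost every $R$, Lemma 3 applies, any $k$ of the $b_i$ are independent, and the $p<\binom{k+1}2$ matrices $b_ib_i^T$ are independent. Fix $v$ and change $\omega_v$ by $t$. Stability gives a curve as in Lemma 3 with $w=w_v$, so $c_v=\delta'(0)$ has at most $k$ non-zero entries. The rank of $\sum_ic_{vi}b_ib_i^T$ is then the number of these entries. By (2) it is at most one, so $z_v$ is a multiple of some $b_i$. This is the pattern, and (3) follows.

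(b) Now $p\ge\binom{k+1}2$. For almost every $R$, the $b_ib_i^T$ span all symmetric $k\times k$ matrices, and $R_{jj}>0$ for all $j$. The tangent space at $R$ to the matrices of rank $r$ is $\{A:K^TAK=0\}$, so this space and the diagonal matrices together span all symmetric matrices. Hence $(R,u)\mapsto R+\operatorname{diag}(u)$ is a submersion. A smooth local section shows that $u$ is stable under every small change of $\tilde\Sigma$.

The matrix $R+\operatorname{diag}(u)-u_je_je_j^T$ is positive definite, because a null vector would be a multiple of $e_j$, whereas $R_{jj}>0$. Put $m_j=u_j+\varepsilon$ and $m_i=\varepsilon$ for $i\ne j$. For small $\varepsilon>0$, the matrix $\tilde\Sigma-\operatorname{diag}(m)$ is positive definite, and its Cholesky decomposition realizes it on a complete acyclic graph. ∎

**Remark 2.** The size $(5,2)$ must be excluded from (a). Fix $\eta_1<\eta_2$. The loadings $\Lambda_{ia}=\alpha_i/(\eta_a-x_i)$, with $\alpha_i>0$ and $x_1<\dots<x_5<\eta_1$, fill an open set of $5\times2$ matrices. Let $\nu$ have mass $1/F(\eta_a)$ at $\eta_a$. Add a small third atom beyond $\eta_2$, and restore the moments up to order three by adjusting the positions and masses of the first two. The inverse function theorem permits this, since the Jacobian is a rescaled confluent Vandermonde matrix. The resulting measure has Gauss rule $\nu$. After rescaling $X_i$ by $\alpha_i$, Section 3.1 gives a counterexample with $R=\Lambda\Lambda^T$.

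These counterexamples have specially chosen edge coefficients. Call an adjustment *fully stable* if it is stable under changes of both the noise variances and the edge coefficients of the graph. By Lemma 1, all adjustments are fully stable for almost all parameters of any given graph.

**Theorem 3.** *Let $(p,r)\in\{(5,2),(7,3),(8,4)\}$. For almost every $R$ of rank $r$, and in every model in which each node has its own noise variable, a fully stable adjustment with matrix $R$ satisfies $m\le u$.*

*Proof.* Differentiating with respect to the edge coefficients lets us write $u_j-m_j$ as a sum of squares. See Supplement C. ∎

## 6 ERROR PROPAGATION

Blom et al. (2018) propagate a bound $u$ by computing the range of a partial correlation of $\tilde\Sigma-\operatorname{diag}(m)$ over $0\le m\le u$. We now show that for our bounds no part of this box can be discarded.

**Corollary 3.** *Let $(p,r)$ be as in Theorem 2(a). For almost every $\Lambda\in\mathbb R^{p\times r}$ and every $u\ge0$, the error variances of the models that satisfy Assumption 1 and have $\tilde\Sigma=\Lambda\Lambda^T+\operatorname{diag}(u)$ form exactly the set*
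$$\{m:\ 0\le m\le u\}.$$

*Proof.* On matrices of full column rank, $\Lambda\mapsto\Lambda\Lambda^T$ is a submersion to the symmetric matrices of rank $r$. So Theorem 2(a) gives $m\le u$ for almost every $\Lambda$.

Conversely, given $0\le m\le u$, take $\mathbf X=\Lambda\mathbf L+\mathbf N$ with independent Gaussian variables, $\operatorname{var}(L_a)=1$ and $\operatorname{var}(N_i)=u_i-m_i$. A change of $\operatorname{var}(N_i)$ can be absorbed into any adjustment, and a change of $\operatorname{var}(L_a)$ amounts to rescaling a column of $\Lambda$. Lemma 1 with $\theta=\Lambda$ therefore gives Assumption 1 outside a null set of $\Lambda$ that does not depend on $u$ or $m$. ∎

The propagated range of a partial correlation is therefore exactly its set of compatible values. If all error variances are equal, the sharp bound is $\min_iu_i$.

For comparison, take $r\ge2$, generic $\Lambda$ and $u>0$. No tetrad vanishes, so the tetrad bound is unavailable. The classical bound $1/(\tilde\Sigma^{-1})_{jj}$ is strictly larger than $u_j$, because $\tilde\Sigma-u_je_je_j^T$ is positive definite. It has a positive limit as $u_j\to0$, so it can exceed the sharp bound by an arbitrarily large factor.

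## 7 CONCLUSION

We characterized the kernels for which a diagonal adjustment is guaranteed to bound the variance of random measurement error. For $p\ge10$, the guarantee holds generically exactly below the Ledermann bound, and for generic factor models it gives the full set of compatible error variances. The number of true hidden causes plays no role.

Some questions remain open. With generic edge coefficients we have not decided the size $(9,5)$. With arbitrary coefficients we have also not decided $(7,3)$ and $(8,4)$. The null set in Theorem 2 is not explicit, so a structured matrix $R$ should be checked with Theorem 1 or its corollaries. We have not studied sampling error.

# SUPPLEMENT

## A Proof of the converse in Theorem 1

Suppose that $zz^T=\sum_ic_ib_ib_i^T$ with $c_j<0$. We construct a model and a stable adjustment with kernel $\mathcal K$ and $u_j<m_j$. The vector $m>0$ is arbitrary.

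**All $c_i$ are non-zero.** Choose a basis of $\mathbb R^k$ consisting of $z$, if $z\ne0$, and vectors $b_i$ with $i$ in some set $I$. After changing $K$, we may take it to be the standard basis. Introduce one noise variable for each basis vector, let $\Omega$ be the diagonal matrix of their variances, and put
$$d(\omega)=\frac{c}{\omega_z}+\sum_{i\in I}\frac{e_i}{\omega_i}.$$
If $z=0$, the first term is simply $c$. In both cases $K^T\operatorname{diag}(d(\omega))K=\Omega^{-1}$.

Choose true variances $\omega^0$ with $\omega^0_z=1$ and the others so large that $d^0=d(\omega^0)$ has the same signs as $c$. For $\omega$ near $\omega^0$, define
$$W=\operatorname{diag}(d^0)K,\qquad D(\omega)=\operatorname{diag}\big((d_i^0)^2/d_i(\omega)\big).$$
Let the columns of $W$ be the effect vectors, and put $u_i(\omega)=m_i+D_{ii}(\omega)$. Then $R=W\Omega W^T-D$.

Since $W^TD^{-1}W=\Omega^{-1}$, we have $RD^{-1}W=0$. Conversely, $Rx=0$ implies $x=D^{-1}W\Omega W^Tx$. So $\ker R$ is the column space of $D^{-1}W$, which has constant dimension $k$, and $u$ is stable. At $\omega^0$ we have $D^{-1}W=K$ and $u_j-m_j=d_j^0<0$. The construction also works for $k=0$, with no noise variables.

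**The general case.** Let $J$ be the support of $c$, and let $\mathcal K_J$ be the projection of $\mathcal K$ to $\mathbb R^J$. The vector $z$ lies in the span of the $b_i$ with $i\in J$. Writing the relation in a basis of that span gives a relation with full support for $\mathcal K_J$. The first case yields a model on $J$ and a stable adjustment with $u_j<m_j$, whose matrix $R_J$ has kernel $\mathcal K_J$. Its column space is $\mathcal K^\perp\cap\mathbb R^J$.

Extend a basis of this column space to a basis of $\mathcal K^\perp$ by vectors $y_1,\dots,y_s$. They are independent modulo $\mathbb R^J$. Add noise variables with these effect vectors and variances $\omega'_1,\dots,\omega'_s$, and put $u_i=m_i$ for $i\notin J$. The adjusted covariance matrix is
$$G\,\operatorname{diag}(R_J,\omega'_1,\dots,\omega'_s)\,G^T,$$
where $G$ has the independent columns $e_i$ $(i\in J)$ and $y_1,\dots,y_s$. Its rank is locally constant, and at the true variances its column space is $\mathcal K^\perp$. So its kernel is $\mathcal K$. ∎

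## B Proof of Lemma 3

Call a coordinate of $\delta$ *moving* if it does not vanish identically near $0$. We prove the following for all sizes allowed in the lemma.

**Claim.** *For almost every $R$, there is no curve as in Lemma 3 in which all coordinates move.*

**Step 1: the claim implies the lemma.** Let $J$ be the set of moving coordinates and $I$ its complement, and suppose that $|J|>k$. Then $|I|<r$, so $R_{II}$ is invertible for almost every $R$. Write $R/I$ for the Schur complement of $R_{II}$. Block elimination and the Sherman–Morrison formula give
$$R(t)/I=R/I+\tau\,w'w'^T-\operatorname{diag}\delta_J(t),$$
where
$$w'=w_J-R_{JI}R_{II}^{-1}w_I,\qquad \tau=\frac{t}{1+t\,w_I^TR_{II}^{-1}w_I}.$$
This matrix has a kernel of dimension $k$, and $\tau$ is a local coordinate at $t=0$. Hence $R/I$ lies in the null set of the claim for size $|J|$. The triple $(R_{II},R_{IJ},R/I)$ parametrizes $R$ diffeomorphically, so $R$ lies in a null set. There are only finitely many $J$.

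We now prove the claim, working over $\mathbb C$ with the Zariski topology. Let $\mathcal R$ be the variety of complex symmetric $p\times p$ matrices of rank exactly $r$. It is smooth and irreducible. The coordinates $(R_{SS},R_{ST})$ show that a proper closed subset of $\mathcal R$ meets the real matrices in a null set.

**Step 2: the curve is rational.** Let $\pi$ replace the diagonal of a matrix by zeros, and let $Z$ be the closure of $\pi(\mathcal R)$. We show that $\pi:\mathcal R\to Z$ is birational. This is a complex version of the theorem of Bekker and ten Berge (1997). We prove it by the tangent space method familiar from secant varieties (Chiantini and Ciliberto, 2002).

First, for general $b_1,\dots,b_p\in\mathbb C^k$ there is an invertible symmetric $q$ with $b_i^Tqb_i=0$ for all $i$. To see this, fix an invertible $q_0$. Its quadric is irreducible, so the only quadratic forms vanishing on it are the multiples of $q_0$. The matrices $bb^T$ with $b$ on the quadric therefore span a space of dimension $\binom{k+1}2-1\ge p$, and we can choose $p$ independent ones. Over the open set of tuples with independent $b_ib_i^T$, the solutions $q$ form a vector bundle. Having an invertible solution is thus an open condition, and we have just seen that it is non-empty.

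The tangent space $T_R\mathcal R$ is $\{A:K^TAK=0\}$. Under the trace pairing, the annihilator of $\pi(T_R\mathcal R)$ among the symmetric matrices with zero diagonal is therefore
$$\mathcal Q_R=\{KqK^T:\ q=q^T,\ b_i^Tqb_i=0\text{ for all }i\}.$$
By generic smoothness, $\pi(T_R\mathcal R)=T_{\pi(R)}Z$ on a dense open set $U\subseteq\mathcal R$. Shrink $U$ so that an invertible $q$ exists and all $b_i\ne0$.

For $R\in U$, the point $\pi(R)$ determines $\mathcal Q_R$. The columns of the matrices in $\mathcal Q_R$ span $\ker R$, so the kernel is determined too. The equations $R_{ii}b_i=-\sum_{l\ne i}R_{il}b_l$ then determine the diagonal. Thus $\pi$ is injective on $U$, and hence birational. After shrinking $U$ again, $\pi$ maps it isomorphically onto an open subset of $Z$.

If $R\in U$, then $R(t)\in U$ for small $t$, and
$$R(t)=\pi^{-1}\big(\pi(R)+t\,\pi(ww^T)\big).$$
So $\delta$ is a rational function of $t$. If all coordinates move, then each $\delta_i$ is non-constant and $w\neq0$.

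**Step 3: a smooth projective variety.** Give $\mathbb C^p\oplus\mathbb C^p$ the symplectic form $\langle(x,y),(x',y')\rangle=x^Ty'-y^Tx'$. Let $Y$ be the variety of tuples $(\ell_1,\dots,\ell_p,\mathcal K,\mathcal L)$ in which

- $\ell_i$ is a line in the plane with coordinates $(x_i,y_i)$;
- $\mathcal K$ is a $k$-dimensional subspace of the Lagrangian subspace $\ell=\bigoplus_i\ell_i$;
- $\mathcal L$ is a Lagrangian subspace containing $\mathcal K$.

Choosing $\mathcal K$ gives a Grassmann bundle over $(\mathbb P^1)^p$. Choosing $\mathcal L$ then gives the bundle of Lagrangian Grassmannians of the $2r$-dimensional symplectic spaces $\mathcal K^\perp/\mathcal K$, where $\perp$ now refers to the symplectic form. Hence $Y$ is smooth, projective and irreducible. Its tangent bundle has a filtration with quotients
$$\bigoplus_i\operatorname{Hom}(\ell_i,\mathbb C^2/\ell_i),\qquad \operatorname{Hom}(\mathcal K,\ell/\mathcal K),\qquad \operatorname{Sym}^2(\mathcal L/\mathcal K)^*. \tag{4}$$

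Define $\iota:\mathcal R\times\mathbb C^p\to Y$ as follows. For $(R,d)$, let $\ell$ be the graph of $\operatorname{diag}(d)$, let $\mathcal L$ be the graph of $R+\operatorname{diag}(d)$, and put $\mathcal K=\ell\cap\mathcal L\cong\ker R$. The image is the dense open set on which $\ell$ and $\mathcal L$ are graphs and meet exactly in $\mathcal K$.

We use the following theorem (Kollár, 1996, Theorem II.3.11; Debarre, 2001, Proposition 4.14).

> A smooth irreducible complex projective variety $Y$ has countably many proper closed subsets $Y_a$ such that, for every non-constant morphism $f:\mathbb P^1\to Y$ whose image is not contained in $\bigcup_aY_a$, the bundle $f^*T_Y$ is globally generated.

In particular, $\deg f^*T_Y\ge0$ for such $f$.

Each set $\{R:\iota(R,d)\in Y_a\text{ for all }d\}$ is a proper closed subset of $\mathcal R$. Almost every real $R$ lies in $U$ and outside all of these sets. Fix such an $R$. Since countably many proper closed subsets cannot cover $\mathbb C^p$, there is a $d$ with $\iota(R,d)\notin\bigcup_aY_a$.

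**Step 4: the degree is negative.** Suppose that there is a curve in which all coordinates move. By Step 2, the map $t\mapsto\iota(R(t),d+\delta(t))$ is rational. It extends to a non-constant morphism $f:\mathbb P^1\to Y$ with $f(0)=\iota(R,d)$, so $\deg f^*T_Y\ge0$.

Pull all bundles back by $f$, and write $h=-\deg\ell$ and $\kappa=-\deg\mathcal K$. Every $\ell_i$ is non-constant, so
$$h\ge p. \tag{5}$$

The space $\mathcal L(t)$ is the graph of $A+tww^T$, where $A=R+\operatorname{diag}(d)$. It contains the constant subspace $\{(x,Ax):w^Tx=0\}$ of dimension $p-1$. Modulo this subspace it is spanned by $(x_0,Ax_0)+t(0,w)$, where $w^Tx_0=1$. Hence $\deg\mathcal L=-1$. The bundles $\ell/\mathcal K$ and $\mathcal L/\mathcal K$ both have rank $r$, and their degrees are $\kappa-h$ and $\kappa-1$.

Adding the degrees of the three bundles in (4) gives
$$\begin{aligned}\deg f^*T_Y&=2h+\big(r\kappa+k(\kappa-h)\big)+(r+1)(1-\kappa)\\&=r+1+(k-1)\kappa-(k-2)h.\end{aligned} \tag{6}$$

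Since $\ell$ and $\mathcal L$ are Lagrangian and contain $\mathcal K$, the symplectic form induces a bundle map $\ell/\mathcal K\to(\mathcal L/\mathcal K)^*$. Its kernel at a point is $(\ell\cap\mathcal L)/\mathcal K$, which is zero at $t=0$. Its determinant is thus a non-zero section of a line bundle of degree $(1-\kappa)-(\kappa-h)$. It follows that
$$2\kappa\le h+1. \tag{7}$$

Substituting (7) into (6), and then using $k\ge5$ and (5), we find
$$\deg f^*T_Y\ \le\ r+2-\frac{k-3}{2}(h-1)\ \le\ r+2-(p-1)\ =\ 3-k\ <\ 0 .$$
This contradiction proves the claim and the lemma. ∎

## C Proof of Theorem 3

Fix $j$. Let $\mathcal Q$ be the space of symmetric bilinear forms $q$ with $q(b_i,b_i)=0$ for all $i$, and put
$$\mathcal B(s)=\{z\in\mathbb R^k:\ q(z,z)=q(z,s)=0\text{ for all }q\in\mathcal Q\}.$$
For almost every $R$, the $b_i$ are non-zero and pairwise non-proportional.

**Step 1: a property of general points.** We show that, for almost every $R$,
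$$b_j\notin\operatorname{span}\big(\mathcal B(s)\setminus\mathbb Rb_j\big)\qquad\text{for all }s\ne0. \tag{8}$$
If (8) fails for $s$, then $b_j$ satisfies the linear equations $q(\cdot,s)=0$, so $b_j\in\mathcal B(s)$. Moreover, $\mathcal B(s)$ must contain at least two other projective points. It therefore suffices to show that $\mathcal B(s)$ has at most two projective points whenever it contains $b_j$. We may work over $\mathbb C$.

For $(p,k)=(5,3)$, five general points lie on a smooth conic $q$. The line $q(\cdot,s)=0$ meets it in at most two points.

For $(p,k)=(8,4)$, consider the following conditions on eight points of $\mathbb P^3$.

1. The quadrics through the points form a pencil.
2. The pencil has exactly four singular members. In suitable coordinates $\xi_1,\dots,\xi_4$ it is then spanned by $\sum_a\xi_a^2$ and $\sum_a\alpha_a\xi_a^2$, with distinct $\alpha_a$.
3. In these coordinates, none of the points has a zero entry.

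These conditions are open. The base locus of such a pencil is a smooth irreducible quartic curve. As a complete intersection, it lies on no quadric outside the pencil. Eight general points of this curve satisfy all three conditions, and hence so do eight general points of $\mathbb P^3$.

The linear equations of $\mathcal B(s)$ are $\sum_as_a\xi_a=\sum_a\alpha_as_a\xi_a=0$. If $s$ has only one non-zero entry, then $b_j\notin\mathcal B(s)$ by the third condition. Otherwise the two equations define a line. The line is not contained in the quartic curve, so some quadric of the pencil meets it in at most two points.

For $(p,k)=(7,4)$, add a general eighth point. This shrinks $\mathcal Q$ and can only enlarge $\mathcal B(s)$, so (8) follows from the previous case.

**Step 2: consequences of full stability.** Write the model as $X_{v'}=\sum_v\beta_{vv'}X_v+E_{v'}$, with the measured nodes labelled $1,\dots,p$. Put $b_v=0$ for the other nodes, and let $s_v=\operatorname{cov}(K^T\mathbf X,X_v)$. The structural equations give
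$$z_v=b_v+\sum_{v'}\beta_{vv'}z_{v'}, \tag{9}$$
$$s_{v'}=\sum_v\beta_{vv'}s_v+\omega_{v'}z_{v'}. \tag{10}$$
For a measured node, $K^TR=0$ gives $s_i=(u_i-m_i)b_i$.

For an edge $v\to v'$, direct differentiation gives
$$K^T\frac{\partial\Sigma}{\partial\beta_{vv'}}K=z_{v'}s_v^T+s_vz_{v'}^T .$$
As in Lemma 2, full stability puts this matrix, and every $z_vz_v^T$, in the span of the $b_ib_i^T$. So for all $q\in\mathcal Q$ we have $q(z_v,z_v)=0$ at every node and $q(s_v,z_{v'})=0$ on every edge. Equation (10) then gives $q(s_v,z_v)=0$ at every node. Also $q(s_v,b_v)=0$, because either $b_v=0$ or $s_v$ is a multiple of $b_v$. Thus every term of (9) lies in $\mathcal B(s_v)$.

**Step 3: a sum of squares.** Define $\chi(z)=a$ if $z=ab_j$, and $\chi(z)=0$ if $z\notin\mathbb Rb_j$. When $s_v\ne0$, property (8) forces the multiples of $b_j$ in (9) to cancel among themselves. Hence for every $v$, including those with $s_v=0$,
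$$\chi(b_v)\,s_v=\Big(\chi(z_v)-\sum_{v'}\beta_{vv'}\chi(z_{v'})\Big)s_v .$$
We have $\chi(b_j)=1$ and $\chi(b_v)=0$ for $v\ne j$. Summing over $v$ and using (10) gives
$$(u_j-m_j)\,b_j=\sum_{v'}\chi(z_{v'})\Big(s_{v'}-\sum_v\beta_{vv'}s_v\Big)=\sum_{v'}\omega_{v'}\chi(z_{v'})^2\,b_j .$$
Since $b_j\ne0$, we conclude that $u_j-m_j=\sum_v\omega_v\chi(z_v)^2\ge0$. ∎
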